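# CMAS: a multiplicative approximation scheme with superlinear accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wexler and Meek showed that $\epsilon$-decompositions of the factors of a graphical model yield its log-likelihood within a factor $1+\epsilon$. We improve this factor to $1+O(\epsilon^\alpha)$, with $\alpha>1$, in randomized polynomial time. The result holds whenever the factors have bounded arity, the decomposed model has bounded width $w$, and the log-factors at each variable have bounded total size $B$. The original graph is arbitrary, and no decay of correlations is assumed. Unless NP = RP, the best exponent for large $B$ is $1+e^{-\Theta(wB)}$. When the decomposed model is a forest with branching $d$ and edge contraction $\theta$, we find the exponent exactly: the optimal error is $\Theta(\epsilon^{\log d/\log(d\theta^2)})$ for $d\theta^2>1$. At $d\theta^2=1$ the optimal error is $\exp(-\Theta(\epsilon^{-1/2}))$.

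## 1 Introduction

Exact inference in a graphical model is usually affordable only when the model has small width. A common remedy is to replace the model by a nearby one of small width. It is then natural to ask how much accuracy must be lost in the replacement.

Several such methods come with guarantees. They include mini-buckets [5], tree-reweighted bounds [19], graph partitioning [13], and the approximation ratios of Cosson and Shah [4], which depend on the graph of the original model. The Multiplicative Approximation Scheme (MAS) of Wexler and Meek [20] allows any graph. Its main theorem says that if each log-factor is replaced by a sum of smaller functions with relative error $\epsilon$, then the log-likelihood changes by a factor of at most $1+\epsilon$. This loss is linear in the size of the change, as is the loss for partitions that cut each edge with probability $\epsilon$ [4].

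Markov chain methods lose almost nothing, but require weak correlations [3, 7]. The closest such result to ours is by Liu, Mohanty, Rajaraman and Wu [16]. They treat Ising models made of a near-forest and a weakly coupled remainder, using bounds on the covariance of the near-forest.

In this paper we show that the linear loss can be avoided even when correlations are strong. Our scheme, Corrected MAS (CMAS), takes the same decompositions as MAS and performs exact inference only in the decomposed model. It clamps a small fraction of the variables and then restores, by sampling, what the decompositions discarded. The main step is to show that in a model of bounded width on $L$ variables, the total influence of one variable is $O(L^\gamma)$ with $\gamma<1$, at every fixed temperature. Pieces of size $\epsilon^{-1/\gamma}$ can therefore be left intact, and the error is $O(\epsilon^{1/\gamma})$ (Theorem 1).

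We then compute the error for tree-structured decompositions (Theorem 2) and prove matching lower bounds for all polynomial-time algorithms (Theorems 3 and 4). We also show that some bound on the factors is necessary: without one, the factor $1+\epsilon$ cannot be improved at all. The sampling step applies known tools, which we credit where they are used. Our contributions are the superlinear error bound and the optimal rates.

## 2 Corrected Multiplicative Approximation Scheme (CMAS)

We substitute into the model the evidence and the values of any variables that are not summed out. Let $X_1,\dots,X_n$ be the remaining variables, each with between $2$ and $q$ values. A likelihood or an unnormalized marginal probability then has the form

$$Z=\sum_x\exp\sum_{i=1}^m\phi_i(x_{U_i}).$$

As in [20], the factors are scaled so that $0<\phi_i<\infty$, and they are given as tables. We ignore numerical rounding throughout.

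**Definition 1 ($\epsilon$-decomposition [20])** *A sum $\tilde\phi_i=\sum_l\tilde\phi_{il}(W_{il})$ with $\bigcup_lW_{il}=U_i$ is an $\epsilon$-decomposition of $\phi_i$ if $(1+\epsilon)^{-1}\le\tilde\phi_i/\phi_i\le1+\epsilon$ everywhere.*

A factor that is left intact is its own decomposition. The *decomposed model* is $Q(x)=\tilde Z^{-1}\exp\sum_i\tilde\phi_i(x)$. In its graph, two variables are adjacent if they share a set $W_{il}$. Theorem 1 of [20] states that $\log\tilde Z$ is within a factor $1+\epsilon$ of $\log Z$.

We use three parameters, each taken to be at least $1$.

- The *arity* $k$ bounds every $|U_i|$.
- The *width* $w$ bounds the width of a given tree decomposition of the graph of $Q$.
- The *strength* $B$ bounds $\sum_{i:\,v\in U_i}b_i$ for every variable $v$, where $b_i=\max\phi_i$.

Since $\log Z\ge n\log2$, an additive error of $\xi n$ with $\xi\le1/3$ gives a multiplicative factor of at most $1+3\xi$. We therefore work with additive errors.

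The difference $\phi_i-\tilde\phi_i$ lies in $[-\epsilon b_i,\epsilon b_i]$. Let $c_i$ be its minimum, and put $\lambda_i=e^{\phi_i-\tilde\phi_i-c_i}-1\ge0$. Then

$$Z=\tilde Z\,e^{\sum_ic_i}\,\Xi(1),\qquad\text{where }\ \Xi(t)=\mathbb E_Q\prod_i(1+t\lambda_i).\tag{1}$$

If $\epsilon B\le1/8$, then $\lambda_i\le\min(4\epsilon b_i,1/2)$. Our task is to estimate $\Xi(1)$.

**Definition 2 (influence bound)** *A symmetric nonnegative matrix $\tau$ with unit diagonal is an influence bound for $Q$ if the following holds for every partial assignment $y$ and all distinct $u,v$ not fixed by $y$. Given $y$, changing the value of $X_u$ changes the conditional law of $X_v$ by at most $\tau(u,v)$ in total variation.*

We write $\|\tau\|\ge1$ for its spectral norm.

**Lemma 1** *Suppose that $8kB\epsilon\|\tau\|\le1$. Under $Q$ conditioned on any partial assignment, all functions $g_i(X_{U_i})$ satisfy*

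$$\operatorname{Var}\Big(\sum_i\lambda_ig_i\Big)\le\frac12\sum_i\mathbb E[\lambda_ig_i^2].$$

*Proof:* Let $h,h'$ be functions of sets $U,U'$ of unfixed variables, and let $\omega=\sum_{u\in U,v\in U'}\tau(u,v)$. We claim that

$$|\operatorname{Cov}(h,h')|\le\omega\|h\|_2\|h'\|_2.\tag{2}$$

If $U$ meets $U'$, then $\omega\ge1$ and this follows from Cauchy–Schwarz. Otherwise, change the variables of $U$ one at a time, and for each change couple the variables of $U'$ one at a time. This shows that any two conditional laws of $X_{U'}$ given $X_U$ are within $\omega$ in total variation. The same holds with $U$ and $U'$ exchanged.

Thus the operator $P:h'\mapsto\mathbb E[h'\mid X_U]$ and its adjoint each multiply the oscillation (maximum minus minimum) by at most $\omega$. The eigenvalues of $P^*P$ on functions of mean zero are therefore at most $\omega^2$, which proves Eq. 2.

Put $e_i=\mathbb E[\lambda_ig_i^2]$ and $s_u=\sum_{i:\,u\in U_i}\|\lambda_ig_i\|_2$. As $\|\lambda_ig_i\|_2^2\le4\epsilon b_ie_i$, Cauchy–Schwarz gives $s_u^2\le4\epsilon B\sum_{i:\,u\in U_i}e_i$. By Eq. 2, the variance is at most $s^\top\tau s\le4kB\epsilon\|\tau\|\sum_ie_i$. ■

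The next lemma uses auxiliary variables in the manner of Edwards and Sokal [6]. Its spectral gap bound is an instance of the criterion of Chen et al. [3]. For completeness we include the Bochner-type proof of that criterion from [11, 15].

**Lemma 2** *Suppose that $8kB\epsilon\|\tau\|\le1$, and let $0<\delta\le1$. With probability at least $3/4$, one can estimate $\log\Xi(1)$ within additive error $\delta$ from $\mathrm{poly}(m,1/\delta)$ samples of $Q$ conditioned on partial assignments.*

*Proof:* An *atom* $a=(i,u)$ is a factor together with an instantiation of $U_i$. Let $\lambda_a=\lambda_i(u)$, and let $A_a$ be the event $X_{U_i}=u$. For a set $S$ of atoms put $A_S=\bigcap_{a\in S}A_a$. For $t\in[0,1]$, expanding the product in Eq. 1 shows that

$$\pi(S)=\Xi(t)^{-1}Q(A_S)\prod_{a\in S}t\lambda_a$$

is a distribution. Its support is closed under taking subsets, and each set in the support has at most one atom per factor. Drawing $S\sim\pi$ and then $x\sim Q(\cdot\mid A_S)$ produces a sample from $Q_t\propto Q\prod_i(1+t\lambda_i)$.

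Consider the following chain on the support of $\pi$. Choose $i$ uniformly. With probability $1/4$, remove the atom of $i$ from $S$, if there is one. With probability $1/4$, draw $x\sim Q(\cdot\mid A_S)$ and add $(i,x_{U_i})$ with probability $t\lambda_i(x)$. Otherwise do nothing.

Write $\nabla_af(S)=f(S+a)-f(S)$ and $\rho_a(S)=\pi(S+a)/\pi(S)=t\lambda_aQ(A_a\mid A_S)$ for $a\notin S$. Terms of weight zero are omitted below. The transition matrix is $I+\mathcal L/(4m)$, where $\mathcal Lf=F_+-F_-$ and

$$F_+(S)=\sum_{a\notin S}\rho_a(S)\nabla_af(S),\qquad F_-(S)=\sum_{a\in S}\nabla_af(S-a).$$

The chain is irreducible and reversible with respect to $\pi$. With $g_a=\nabla_af(S)$, its Dirichlet form is

$$\mathcal E=-\mathbb E_\pi[f\mathcal Lf]=\sum_S\pi(S)\sum_{a\notin S}\rho_a(S)g_a^2.$$

Let $g_{ab}=\nabla_a\nabla_bf(S)$. Let $\sum'$ denote the sum over $S$ and ordered pairs of distinct $a,b\notin S$, with weight $\pi(S+a+b)$. Reindexing gives

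$$\mathbb E_\pi F_-^2=\mathcal E+{\sum}'(g_a+g_{ab})(g_b+g_{ab}),\qquad\mathbb E_\pi F_+F_-={\sum}'(g_a+g_{ab})g_b.$$

By the symmetry between $a$ and $b$,

$$\mathbb E_\pi(\mathcal Lf)^2=\mathcal E+\mathbb E_\pi F_+^2+{\sum}'(g_{ab}^2-g_ag_b).$$

Put $G_S=\sum_{a\notin S}t\lambda_ag_a\mathbf 1_{A_a}$. Under $Q(\cdot\mid A_S)$ its mean is $F_+(S)$. Its second moment is at least $\sum_{a\ne b}g_ag_b\,\pi(S+a+b)/\pi(S)$, because the diagonal terms are nonnegative. Lemma 1 now gives

$$\mathbb E_\pi(\mathcal Lf)^2\ge\mathcal E-\sum_S\pi(S)\operatorname{Var}_{Q(\cdot\mid A_S)}G_S\ge\mathcal E/2.$$

Every nonzero eigenvalue of $-\mathcal L$ is thus at least $1/2$. The chain is lazy and $\pi(\emptyset)\ge2^{-m}$. So after $N$ steps from $\emptyset$, its law is within $2^{m/2}e^{-N/(8m)}$ of $\pi$ in total variation.

We finish with the usual product estimator [12]. For $0\le j<m$, the ratio $\Xi(\frac{j+1}m)/\Xi(\frac jm)$ is the mean under $Q_{j/m}$ of

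$$\prod_i\frac{1+(j+1)\lambda_i/m}{1+j\lambda_i/m}\in[1,e].$$

Estimate each ratio from $M$ independent samples. With exact samples, the product of the estimates has mean $\Xi(1)$ and relative variance at most $(1+e/M)^m-1$. By Chebyshev's inequality, some $M=O(m/\delta^2)$ gives failure probability at most $1/8$. Taking $N=O(m^2+m\log(1/\delta))$ makes the total error from inexact sampling at most $1/8$. ■

The norm $\|\tau\|$ may grow with $n$. To control it we *clamp* some variables, that is, we fix them to arbitrary values in both models. Clamping preserves $\epsilon$-decompositions and does not increase $k$, $w$ or $B$.

We choose these variables by *pruning* a rooted tree decomposition. Assign each variable to the highest node whose bag contains it. Given a threshold $L$, repeatedly mark a deepest node whose remaining subtree has more than $L$ assigned variables, and discard that subtree. At most $n/L$ nodes are marked. Each component of unmarked nodes has at most $L$ assigned variables.

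**Lemma 3** *For every $L\ge1$ one can clamp a set $V_0$ of at most $(w+1)n/L$ variables so that the remaining graph of $Q$ has components of size at most $L$. If $Z_0$ is the sum $Z$ in the clamped model and $q_v$ is the number of values of $X_v$, then*

$$\Big|\log Z-\log Z_0-\sum_{v\in V_0}\log q_v\Big|\le(w+1)Bn/L.$$

*Proof:* Let $V_0$ be the union of the marked bags. A component of the remaining graph has all its bags in one component of unmarked nodes, so it has at most $L$ variables. Changing one variable changes $\sum_i\phi_i$ by at most $B$. Hence every assignment of $V_0$ contributes to $Z$ an amount within a factor $e^{B|V_0|}$ of $Z_0$. ■

### 2.1 Influence in Models of Small Width

After clamping, the trivial influence bound has norm at most $L$. Lemma 2 then allows $L$ of order $1/\epsilon$, and Lemma 3 returns the linear error of MAS. To do better we need a norm that is polynomially smaller than $L$. We obtain it from a statement about percolation.

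**Lemma 4** *For all $w,D\ge1$ there are $C_1$ and $\gamma\in[\frac12,1)$, with $1-\gamma\ge e^{-O(wD)}$, such that the following holds. Consider a hypergraph of treewidth at most $w$, with repeated edges allowed. Open each edge $e$ independently with probability $1-\exp(-\nu_e)$, where $\sum_{e\ni v}\nu_e\le D$ for every vertex $v$. Let $Y$ be a set of at most $2(w+1)$ vertices, and let $\ell$ be the number of other vertices. Then the expected number of other vertices joined to $Y$ by open edges is at most $C_1\ell^\gamma$.*

*Proof:* Set

$$a=2(w+1),\qquad p=1-e^{-aD},\qquad r=\lceil(6aD/(1-p))^2\rceil.$$

Define $\gamma$ and $C_1$ by

$$(5(r+a))^{1-\gamma}=1+\frac{1-p}3,\qquad C_1=\frac{3\,(a(r+a)+a^2D)}{1-p}.$$

This $\gamma$ has the stated properties. We use induction on $\ell$, over all such hypergraphs. The case $\ell=0$ is trivial.

Take a rooted tree decomposition in which each node has at most two children. Prune it with threshold $\ell/r$, counting only vertices outside $Y$. Also mark one bag containing each vertex of $Y$. Then close the marked set under lowest common ancestors, a standard device [8]. At most $2(r+a)$ nodes are now marked. The unmarked nodes form at most $5(r+a)$ components, each adjacent to at most two marked nodes.

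Let $S\supseteq Y$ be the union of the marked bags, so that $|S|\le a(r+a)$. Let $R_j$ consist of the vertices outside $S$ that occur in component $j$. Then $|R_j|\le\ell/r$, and no edge meets two of the sets $R_j$. The set $Y_j$ of outside neighbors of $R_j$ lies in at most two bags, so $|Y_j|\le a$.

Let $N_j$ count the vertices of $R_j$ joined to $Y_j$ by open edges that meet $R_j$. By induction, $\mathbb EN_j\le C_1|R_j|^\gamma$. Let $E_j$ be the event that some open edge meets $Y$ and misses $R_j$. This event is independent of $N_j$ and has probability at most $p$.

A vertex of $R_j$ can be joined to $Y$ only if it is counted by $N_j$ and some edge meeting $Y$ is open. The number of such vertices is therefore at most

$$N_j\mathbf 1_{E_j}+\sum_{e\text{ meets }Y\text{ and }R_j}N_j\mathbf 1_{\{e\text{ open}\}}.$$

Fix an edge $e$ in this sum. A vertex counted by $N_j$ is joined to $Y_j$ without using $e$, or lies in $e\cap R_j$, or is joined to $e\cap R_j$ by edges inside $R_j$. Since $|e|\le a$, the induction hypothesis also applies to the last case. Hence

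$$\mathbb E[N_j\mid e\text{ open}]\le2C_1(\ell/r)^\gamma+a.$$

The opening probabilities of all edges meeting $Y$ sum to at most $aD$. By concavity, $\sum_j|R_j|^\gamma\le(5(r+a))^{1-\gamma}\ell^\gamma$. The expectation we want is thus at most

$$a(r+a)+a^2D+C_1\ell^\gamma\left[p\,(5(r+a))^{1-\gamma}+2aDr^{-\gamma}\right].$$

The bracket is at most $1-(1-p)/3$, and the first two terms sum to $C_1(1-p)/3$. Since $\ell\ge1$, the total is at most $C_1\ell^\gamma$. ■

We pass from percolation to influence by an argument in the spirit of disagreement percolation [18].

**Lemma 5** *Let $\epsilon\le1$, and suppose that the graph of $Q$ has components of size at most $L$. Then $Q$ has an influence bound with $\|\tau\|\le1+C_1L^\gamma$, where $C_1$ and $\gamma$ are those of Lemma 4 for $D=2^{2k+3}B$.*

*Proof:* The functions $\tilde\phi_{il}$ may be large and cancel each other, so we first split $\tilde\phi_i$ differently. Fix a reference value $0$ for each variable. For $T\subseteq U_i$ put

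$$\xi_{i,T}(x_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\tilde\phi_i(x_{T'},0_{U_i\setminus T'}).$$

By inclusion–exclusion, $\tilde\phi_i=\sum_T\xi_{i,T}$. The term $\xi_{i,T}$ vanishes unless $T$ lies in some $W_{il}$, and its oscillation is at most $2^{k+2}b_i$. Regard each nonconstant term as an edge $e$ with function $\xi_e$, shifted to have maximum $0$. Let $\nu_e$ be twice its oscillation. This hypergraph satisfies the hypotheses of Lemma 4.

Let $\tau(u,v)$ be the probability that $u$ and $v$ are joined in the percolation. Applying Lemma 4 to the component of $u$, with $Y=\{u\}$, bounds the sum of row $u$ by $1+C_1L^\gamma$. As $\tau$ is symmetric, this also bounds its norm.

It remains to check Definition 2. Draw $X$ and $X'$ independently from $Q$, given the same partial assignment and different values at $u$. Given $(X,X')$, close each edge independently with probability

$$\exp(-\nu_e-\xi_e(X)-\xi_e(X'))\in[\exp(-\nu_e),1].$$

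The set $O$ of edges left open is stochastically dominated by the percolation. Given $O$, the law of $(X,X')$ on the permitted assignments is proportional to

$$\prod_{e\in O}\big(\exp(\xi_e(x)+\xi_e(x'))-\exp(-\nu_e)\big).$$

This law is invariant under exchanging $x$ and $x'$ on any open cluster that does not contain $u$. So $X_v$ and $X'_v$ have the same conditional law unless $O$ joins $u$ to $v$. That event has probability at most $\tau(u,v)$. ■

### 2.2 The Error Bound

**Theorem 1** *For all $k,w,B$ there are $C$ and*

$$\alpha\ge1+e^{-O(4^kwB)}$$

*with the following property. Given a model and $\epsilon$-decompositions with these parameters, one can approximate $\log Z$ within a multiplicative factor of $1+C\epsilon^\alpha$, with probability at least $3/4$. The running time is a fixed polynomial in the input size, $q^{w+1}$ and $1/\epsilon$.*

*Proof:* Take $C_1,\gamma$ from Lemma 5 and let $\alpha=1/\gamma\le2$. Let $\epsilon_0=\epsilon_0(k,w,B)$ be small enough. For $\epsilon\le\epsilon_0$, let $L$ be the largest integer with $8kB\epsilon(1+C_1L^\gamma)\le1$. Then $L=\Omega(\epsilon^{-\alpha})$.

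Clamp as in Lemma 3. By Lemma 5, the clamped model satisfies the hypothesis of Lemma 2. Apply that lemma with $\delta=\epsilon^2$, and recover $\log Z_0$ from Eq. 1. Variable elimination computes $\tilde Z$ and each conditional sample within the stated time. The total additive error is at most

$$(w+1)Bn/L+\epsilon^2=O(\epsilon^\alpha n).$$

For $\epsilon>\epsilon_0$, return $\log\tilde Z$. By [20] this suffices once $C\ge\epsilon_0^{1-\alpha}$. ■

Note that $C$ and $\alpha$ do not depend on $n$, on $q$, or on the degrees of either graph. The additive bound $O(\epsilon^\alpha n)$ also survives when the scaling of the factors is undone, as it must be for a Bayesian network.

## 3 Applying CMAS to Inference Algorithms

CMAS needs only a procedure that evaluates and samples the decomposed model under evidence. Variable elimination and the junction tree algorithm both provide one. The functions $\phi_i$ may be original factors or results of exact elimination steps, with $k$ and $B$ measured on the functions actually used. We do not treat the compounded decompositions of [20].

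> **Algorithm 1: CMAS**
>
> **Input:** factors $\phi_i$, their decompositions, a tree decomposition of $Q$, and scalars $L,\delta$.
>
> 1. Prune with threshold $L$, and clamp the set $V_0$ of variables in marked bags.
> 2. Compute $\tilde Z$, $c_i$ and $\lambda_i$ for the clamped model.
> 3. Compute an estimate $\hat\Xi$ of $\Xi(1)$ with the chain of Lemma 2.
> 4. Return $\log\tilde Z+\sum_ic_i+\log\hat\Xi+\sum_{v\in V_0}\log q_v$.

### 3.1 Tree-Structured Decompositions

Let $d\ge2$ and $\theta=\tanh\beta\in(0,1)$. Call $Q$ a *$(d,\theta)$-forest* if $\log Q$ is a sum of unary functions and of functions $J_{uv}$ on the edges of a rooted forest, where each node has at most $d$ children and

$$J_{uv}(a,b)+J_{uv}(a',b')-J_{uv}(a,b')-J_{uv}(a',b)\le4\beta$$

for all values $a,a',b,b'$. An example is an Ising forest of branching at most $d$, with couplings in $[-\beta,\beta]$ and arbitrary fields.

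**Theorem 2** *Fix $d,\theta,k,B$, and suppose that $Q$ is a $(d,\theta)$-forest. For every sufficiently small fixed $\epsilon$, CMAS approximates $\log Z$ within a factor $1+\rho$ in polynomial time, with probability at least $3/4$, where*

$$\rho=\begin{cases}O\big(\epsilon^{\log d/\log(d\theta^2)}\big)&\text{if }d\theta^2>1,\\[2pt] \exp\big(-\Omega(\epsilon^{-1/2})\big)&\text{if }d\theta^2=1.\end{cases}$$

*If $d\theta^2<1$ and $8kB\epsilon\le(1-\theta\sqrt d)^2$, it attains any additive error $\delta$ in time polynomial in the input size and $1/\delta$.*

*Proof:* Under any partial assignment, the variables along a path of unfixed nodes form a Markov chain. Its kernels have the form $P(a,b)\propto e^{J(a,b)}H(b)$. The log-odds of any event under two rows of such a kernel differ by at most $4\beta$. So the rows are within $\tanh\beta=\theta$ in total variation (compare [2]). A fixed node on the path blocks all influence. Hence $\tau(u,v)=\theta^{\operatorname{dist}(u,v)}$ is an influence bound, with value $0$ between different trees.

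Clamp with $L=d^h$. Let $F$ be the parent-to-child adjacency matrix of the remaining forest, and put $A=\sum_{t\ge0}\theta^tF^t$. The term of the lowest common ancestor shows that $\tau\le A^\top A$ entrywise. The rows of the $0/1$ matrix $F^t$ have disjoint supports of size at most $\min(d^t,L)$. Therefore

$$\|\tau\|^{1/2}\le\|A\|\le\sum_{t=0}^h(\theta\sqrt d)^t+\frac{\theta}{1-\theta}(\theta\sqrt d)^h.$$

Thus $\|\tau\|=O((d\theta^2)^h)$ when $d\theta^2>1$, and $\|\tau\|=O(h^2)$ when $d\theta^2=1$. Choose the largest $h$ for which this bound meets the hypothesis of Lemma 2, and take $\delta=d^{-h}$. By Lemma 3 the additive error is $O(nd^{-h})$, which gives both rates.

When $d\theta^2<1$, we have $\|\tau\|\le(1-\theta\sqrt d)^{-2}$ without clamping, and Lemma 2 applies directly. ■

The boundary $d\theta^2=1$ is the Kesten–Stigum threshold [14]. Below it the covariance is bounded, which is the kind of situation treated in [16]. The two rates concern the regime where the covariance can be unbounded. For example, with $d=2$ the exponent is about $4.67$ at $\beta=1$, $1.40$ at $\beta=1.5$, and $1.12$ at $\beta=2$.

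## 4 Optimality Results

Our reduction from Max-Cut uses ferromagnetic clouds joined by weak antiferromagnetic couplings, as in [9, 10]. To obtain sharp rates, we need its gap to be inversely proportional to the size of the gadget, with an absolute constant. We use the following fact [1]: for some $\eta_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $N$ vertices within $\eta_0N$.

**Lemma 6** *There is an absolute $c>0$ with the following property. Let $T$ be a zero-field Ising model on $|T|$ spins, written with positive log-factors of strength $B_T$. Let $I_1,\dots,I_r$ be disjoint nonempty sets of spins, and put $W_t=|I_t|^{-1/2}\sum_{v\in I_t}\sigma_v$. Suppose that $0<\epsilon\le1$ and*

$$\mathbb E\Big(\sum_tW_t\Big)^2\ge24r/\epsilon.\tag{3}$$

*Then it is NP-hard to approximate $\log Z$ within a factor $1+c/((B_T+2)\,r\,|T|)$. This holds for binary models of arity $2$ and strength $B_T+1$, with $\epsilon$-decompositions for which $Q$ consists of independent copies of $T$.*

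*Proof:* Fix $\eta=\min(1/4,\eta_0/6)$ and a large integer $M$, depending only on $\eta$ and $r$.

*The cloud.* A cloud consists of $M$ copies of $T$. Let $z_t$ be $\sqrt{\epsilon/6}$ times the average of $W_t$ over the copies. By Eq. 3, $y=r^{-1/2}\sum_tz_t$ is an average of $M$ independent symmetric variables with second moment at least $4$. Using $\sum_tz_t^2/2\ge y^2/2\ge y-1/2$ and $\cosh x\ge1+x^2/2$, we get

$$\frac1M\log\mathbb E\exp\Big(\frac M2\sum_tz_t^2\Big)\ge\log3-\frac12>\frac12.$$

Insert the terms $Mz_t^2/2$ into the exponent one at a time. One of them raises the left side by at least $1/(2r)$; call its variable $z$. Let $\mu_0$ be the law of the cloud tilted by the earlier terms. Put

$$f(K)=M^{-1}\log\mathbb E_{\mu_0}e^{MKz^2/2},\qquad\mu_K\propto\mu_0\,e^{MKz^2/2}.$$

Each $\mu_K$ is symmetric under flipping all spins. The function $f$ is convex, $f'$ is bounded, and $f'(1)\ge f(1)\ge1/(2r)$.

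*An interval on which $f$ is nearly linear.* Put $\Delta_j=\frac\eta4(1+\eta)^{-j}$, $K_0=1$ and $K_{j+1}=K_j+2\Delta_j$. Every $K_j$ is at most $2$. As $f'$ is bounded, there is a first $j$ with $f'(K_{j+1})\le(1+\eta)f'(K_j)$. For this $j$ set

$$\Delta=\Delta_j,\qquad K=K_j+\Delta,\qquad R^2=2f'(K_{j+1}),\qquad\Lambda=M\Delta R^2.$$

Then

$$(1-\eta)R^2\le2f'\le R^2\quad\text{on }[K-\Delta,K+\Delta].\tag{4}$$

By the minimality of $j$ we have $R^2\ge(1+\eta)^j/r$, and so $\Lambda\ge M\eta/(4r)$. We may thus choose $M$ at the outset so that $\log2\le\eta\Lambda$ and $e^{-\eta\Lambda/2}\le\eta$. Under $\mu_K$, Eq. 4 gives

$$\mathbb E\,e^{M\Delta(z^2-R^2)_+/2}\le1+e^{M(f(K+\Delta)-f(K))-\Lambda/2}\le2.\tag{5}$$

By Markov's inequality it also gives

$$\Pr[z^2\le(1-2\eta)R^2]\le e^{M(f(K-\Delta)-f(K))+(1-2\eta)\Lambda/2}\le e^{-\eta\Lambda/2}\le\eta.$$

Consequently $(\mathbb E|z|)^2\ge(1-4\eta)R^2$.

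*The reduction.* Given a cubic graph on $N$ vertices, place a cloud with law $\mu_K$ at each vertex. For each edge $uv$, add the term $-\frac{M\Delta}3z_uz_v$ to the log-weight, where $z_u$ is the variable $z$ of cloud $u$. Up to a fixed multiple of $N$, the value of $\log Z$ is

$$\Psi=\log\mathbb E_{\mu_K^{\otimes N}}\exp\Big(-\frac{M\Delta}3\sum_{uv}z_uz_v\Big).$$

Let $\mathrm{OPT}=\max_{s\in\{\pm1\}^N}(-\sum_{uv}s_us_v)$. It equals twice the maximum cut minus $3N/2$, and it lies in $[0,3N/2]$.

Clipping $z_u$ and $z_v$ to $[-R,R]$ changes $z_uz_v$ by at most $\frac12[(z_u^2-R^2)_++(z_v^2-R^2)_+]$. A multilinear function on a cube is maximized at a corner, so

$$-\sum_{uv}z_uz_v\le R^2\,\mathrm{OPT}+\frac32\sum_u(z_u^2-R^2)_+.$$

With Eq. 5 this gives $\Psi\le\Lambda\,\mathrm{OPT}/3+N\log2$.

For the other direction, write $z_u=s_u|z_u|$, with uniform signs independent of each other and of the magnitudes. Keep only one optimal sign vector and apply Jensen's inequality. This gives $\Psi\ge(1-4\eta)\Lambda\,\mathrm{OPT}/3-N\log2$. Hence

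$$|\Psi-\Lambda\,\mathrm{OPT}/3|\le3\eta\Lambda N.$$

An estimate of $\log Z$ with error $\eta\Lambda N$ therefore determines the maximum cut within $6\eta N\le\eta_0N$. Since $n=NM|T|$, an additive error of $\eta^2n/(4r|T|)$ is NP-hard to attain. All constants in the construction are independent of the cubic graph.

*The decompositions.* Apart from constants, the added terms are pair couplings $J\sigma\sigma'$. At each spin their absolute values sum to at most $(K+\Delta)\epsilon/6\le\epsilon/3$. Represent each one by the positive log-factor $J\sigma\sigma'+2|J|/\epsilon$. This changes $\log Z$ by a fixed multiple of $N$ and adds at most $1$ to the strength.

The constant $2|J|/\epsilon$, split into two unary functions, is an $\epsilon$-decomposition of that factor. The factors of $T$ are left intact. Finally, $\log Z\le(B_T+2)n$, so we may take $c=\eta^2/4$. ■

**Theorem 3** *Let $k\ge2$ and $B\ge(d+1)(2\beta+1)+1$. Unless NP = RP, both rates in Theorem 2 are optimal. That is, as $\epsilon\to0$, the infimum of the errors $\rho$ attainable in randomized polynomial time is*

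$$\Theta\big(\epsilon^{\log d/\log(d\theta^2)}\big)\ \text{ if }d\theta^2>1,\qquad\exp\big(-\Theta(\epsilon^{-1/2})\big)\ \text{ if }d\theta^2=1.$$

*Proof:* Let $T$ be the complete $d$-ary tree of depth $h$, with log-factors $\beta\sigma\sigma'+\beta+1$. Then $|T|\le2d^h$. The conditional mean of each spin is $\theta$ times the spin of its parent. Let $W_t$ be the normalized sum over level $t$.

If $d\theta^2>1$, use level $h$ alone. We have $\mathbb EW_h^2\ge(\mathbb E[\sigma_{\rm root}W_h])^2=(d\theta^2)^h$. So Eq. 3 holds for an $h$ with $d^h=O(\epsilon^{-\log d/\log(d\theta^2)})$.

If $d\theta^2=1$, use levels $1,\dots,h$. Now $W_t$ is a martingale whose increments have variance $1-\theta^2$. Hence $\mathbb E(\sum_{t=1}^hW_t)^2\ge(1-\theta^2)h^3/3$, and Eq. 3 holds for some $h=O(\epsilon^{-1/2})$.

In both cases Lemma 6 gives the lower bound. ■

The exponent in Theorem 1 approaches $1$ exponentially fast in $wB$. This too is unavoidable.

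**Theorem 4** *There are absolute constants $c',B_0>0$ such that the following holds for $k\ge2$, $w\ge1$ and $B\ge B_0$. Unless NP = RP, the conclusion of Theorem 1 fails for every $\alpha>1+e^{-c'wB}$.*

*Proof:* Put $s=\lfloor(w+1)/2\rfloor$, $\beta=(B-4)/6$ and $\zeta=2^se^{-\beta s/4}$. For large $B_0$ we have $\zeta\le1/20$ and $\zeta=e^{-\Omega(wB)}$.

Replace each node of a complete binary tree of depth $h$ by a block of $s$ spins. Join every pair of spins in adjacent blocks by the log-factor $(\beta\sigma\sigma'+\beta+1)/s$. The resulting model $T$ has width at most $2s-1\le w$ and strength $B-1$.

Suppose a block has spin sum $x$. A configuration of one of its children with sum $y$ then has probability proportional to $e^{\beta xy/s}H(y)$, where $H$ sums out the descendants of the child. By symmetry, $H$ is a product of positive combinations of hyperbolic cosines. It is therefore even and maximal at $y=s$. Let $P(x,y)$ be the resulting kernel on sums, at any given level. We use three consequences.

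- For $x,y\ge0$, we have $P(x,y)\ge P(x,-y)$.
- If $x\ge s/2$, then $\Pr[y<s/2]\le\zeta$, by comparing each such configuration with the all-plus one.
- The root block is all-plus with probability at least $2^{-s}$.

Let $g_t(x)$ be the expected sum of a leaf block, given that its ancestor $t$ levels up has sum $x$. This function is odd, and

$$g_{t+1}(x)=\sum_{y>0}\big(P(x,y)-P(x,-y)\big)g_t(y).$$

By induction, $g_t(x)\ge0$ for $x\ge0$, and $g_t(x)\ge\frac s2(1-2\zeta)^t$ for $x\ge s/2$. The normalized sum $W$ of all leaf spins thus satisfies

$$\mathbb EW^2\ge2^{-s}\,\frac s4\,\big(2(1-2\zeta)^2\big)^h.$$

Choose the least $h$ for which the right side is at least $24/\epsilon$, and apply Lemma 6 with $r=1$. Every attainable error is then $\Omega(\epsilon^{\alpha'})$, where

$$\alpha'=\frac{\log2}{\log(2(1-2\zeta)^2)}=1+O(\zeta).$$

For large $B_0$ and small $c'$, this is at most $1+e^{-c'wB}$. ■

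For fixed arity $k\ge2$ and $B\ge B_0$, Theorems 1 and 4 place the best exponent at $1+e^{-\Theta(wB)}$. We close with two settings in which the original factor of MAS is already best possible.

**Theorem 5** *Fix $0<\rho<\epsilon$. With no restriction on the strength, it is NP-hard to approximate $\log Z$ within a factor $1+\rho$, even for $k=2$ and $\epsilon$-decompositions into constants. The same holds for the logarithm of the MPE value, $\max_x\sum_i\phi_i$, even when $B=1$.*

*Proof:* We use the PCP theorem with parallel repetition [17]. For every $s>0$ there is a $q$ for which the following is NP-hard: given $m$ pairwise constraints on variables with $q$ values, distinguish whether all of them or at most $sm$ of them can be satisfied.

Let $\phi_i$ equal $\Gamma(1+\epsilon)$ when constraint $i$ holds and $\Gamma/(1+\epsilon)$ otherwise. The constant $\Gamma$ is an $\epsilon$-decomposition of $\phi_i$. The values of $\max_x\sum_i\phi_i$ in the two cases differ by a factor of at least

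$$\frac{(1+\epsilon)^2}{1+s(1+\epsilon)^2},$$

which exceeds $(1+\rho)^2$ for small $s$. For the MPE, take $\Gamma=1/(m(1+\epsilon))$. For $\log Z$, take $\Gamma$ to be a large constant and use $0\le\log Z-\max_x\sum_i\phi_i\le2m\log q$. ■
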